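# Reaching the Precisely-Assigned Performance Tube in Minimum Time, up to a Constant, with Unknown Inertia and Norm-Bounded Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly a rigid spacecraft can be brought permanently into the tube used in Precisely-Assigned Performance (PAP) attitude control. The torque norm is limited to $\bar u$, and only bounds on the eigenvalues of the inertia matrix $J$ are known. The disturbance $d$ has a known bound below $\bar u$, and attitude and rate are measured exactly. The tube center has bounded rate and can be followed with a known positive torque margin. We construct a controller that captures the tube from every initial state within the time $\|J\omega(0)\|/(\bar u-\|d\|_\infty)+T_0$. The explicit constant $T_0$ depends on neither the initial state nor the tube width. For narrow tubes, no controller can improve the worst-case time by more than a constant, even if it knows $J$. In general, a constant loss cannot be avoided when $J$ is unknown. The main tool is an inertia-free observer, which obtains the direction of the angular momentum from the minimum-norm point of the convex hull of recent inertial angular velocities.

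## I. Introduction

An imaging or servicing spacecraft must settle on its target at a scheduled instant. After separation, an impact or a thruster fault, it may have to do so from a fast tumble and with poorly known mass properties. The schedule then depends on how soon accurate pointing can be restored with the available torque.

Finite-time and fixed-time attitude laws address the speed of convergence [2], [3], and Prescribed Performance Control (PPC) confines the error to a funnel [4]. Lei's PAP scheme [1] instead uses a narrow tube around a Reference Performance Function (RPF). Its main result, Theorem 2 of [1], bounds the time needed to enter this tube. That result uses the exact inertia, unlimited torque and a bound on the disturbance derivative. The control law inverts a matrix that is singular at a $180^\circ$ error. For fixed gains, the time bounds diverge as the tube narrows.

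Under a torque limit, the literature leaves two difficulties.

1. *Robust designs do not establish time optimality.* Saturated laws that need no exact inertia are given in [5], [6]. Berger [7] widens the funnel during saturation. Das and Jagtap [8] and Dong, Guo and Berger [9] keep prescribed bounds under feasibility conditions, for states that start inside them.

2. *Time-optimal designs need the inertia.* The fastest way to stop a rigid body with a norm-bounded torque is to oppose its angular momentum $J\omega$ [10]. Minimum-time reorientation [11] also uses $J$. Inertia ratios can be estimated from torque-free motion [12], [13], but they are not observable along every motion.

*Motivation and Contribution Statement:* We ask how much time is lost by not knowing the inertia. Under Assumptions 1–3 of Section III, the answer is a bounded amount, however fast the initial tumble. The contributions are as follows.

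1. We extend the attractivity theorem of [1] to all initial states, unknown inertia, norm-bounded torque and measurable disturbances. The time bound is independent of the tube width (Theorem 2).

2. For narrow tubes, this bound is within an additive constant of the best worst-case time achievable with known inertia. The constant cannot in general be zero (Theorem 3). To our knowledge, no earlier inertia-free controller has such a guarantee.

3. We show that a class containing the saturated proportional-derivative laws loses, for some admissible inertia, a time proportional to the initial rate (Proposition 1).

Several ingredients are borrowed. The tube and the use of two barrier functions come from [1], and braking against the momentum comes from [10]. The geometry behind the observer is Poinsot's [14]. The local tracker is a saturated two-stage design as in [8], [9], with a time-to-go scaling in the spirit of [15]. Time scaling of paths goes back to [16]. The new step is the observer, together with an error estimate that is uniform over all fast motions and strong enough to make the total delay bounded.

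*Notations:* $\|\cdot\|$ is the Euclidean norm and $\|d\|_\infty$ is the essential supremum of $\|d(t)\|$. Unit quaternions form $\mathbb S^3$, with product $\otimes$ and identity $\mathbf 1$. The scalar and vector parts of a quaternion $e$ are $e_0$ and $e_v$. Vectors are identified with pure quaternions. Differential relations hold almost everywhere.

## II. Preliminaries

**Lemma 1.** Let $x_0,\dots,x_N$ be nonzero points of a plane, with polar angles $\chi_j\in\mathbb R$. If $0\le\chi_{j+1}-\chi_j<\pi$ for all $j$ and $\chi_N-\chi_0\ge\pi$, then the convex hull of the points contains the origin.

*Proof.* Otherwise the points lie in an open half-plane bounded by a line through the origin. Every $\chi_j$ then belongs to $\bigcup_{m\in\mathbb Z}(\alpha+2\pi m,\alpha+\pi+2\pi m)$ for some $\alpha$. The gaps between these intervals have length $\pi$, so all the angles lie in one interval. This contradicts $\chi_N-\chi_0\ge\pi$. ∎

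## III. Problem Formulation

### A. System Modeling

The attitude $q\in\mathbb S^3$ and the body angular velocity $\omega$ obey
$$\dot q=\tfrac12q\otimes\omega,\qquad J\dot\omega=-\omega\times J\omega+u+d,\qquad \|u\|\le\bar u. \tag{1}$$
Both $q$ and $\omega$ are measured.

**Assumption 1.** $J$ is constant, symmetric and unknown. Its eigenvalues lie in a known interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$. We write $\kappa=\bar\lambda/\underline\lambda$.

**Assumption 2.** $d$ is measurable, and $\|d\|_\infty\le\bar d<\bar u$ with $\bar d$ known. We write $a=\bar u-\bar d$.

Let $R$ be the rotation from the body frame to the inertial frame. Define $\Omega=R\omega$, $L=RJ\omega$ and $A=RJ^{-1}R^{\mathsf T}$. The eigenvalues of $A$ lie in $[1/\bar\lambda,1/\underline\lambda]$, and (1) gives
$$\Omega=AL,\quad \dot L=R(u+d),\quad \dot\Omega=A(L\times\Omega+\dot L),\quad \tfrac{d}{dt}(L\cdot\Omega)=2\Omega\cdot\dot L. \tag{2}$$
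In particular $\|\dot L\|\le2\bar u$, so no solution escapes in finite time.

### B. Precisely-Assigned Performance Constraints

A *path* is a $C^1$, piecewise $C^2$ curve $q_p$ in $\mathbb S^3$. Its rate and its required torque are
$$\omega_p=2q_p^{-1}\otimes\dot q_p,\qquad m_p=J\dot\omega_p+\omega_p\times J\omega_p.$$

Let the path $q_d$ be the target, and let $q_e=q_d^{-1}\otimes q$. The RPF $\rho$ is the vector part of a path $q_\rho=(\rho_0,\rho)$. As in [1], the tube of width $\Delta_e>0$ is
$$\|s(t)\|<\Delta_e,\qquad s=q_{ev}-\rho.$$
Its center is the path $q_r=q_d\otimes q_\rho$, with rate $\omega_r$ and required torque $m_r$. Note that
$$\|s\|\le\|q_e-q_\rho\|=\|q-q_r\|. \tag{3}$$

**Assumption 3.** There are known constants $\bar w,\gamma>0$ such that
$$2\|\dot q_d\|+2\|\dot q_\rho\|\le\bar w,\qquad \|m_r\|\le a-3\gamma.$$

The first inequality implies $\|\omega_r\|\le\bar w$. The margin $\gamma$ may be arbitrarily small, and $\|m_r\|\le a$ is necessary for following $q_r$ exactly against every disturbance. The *fixed target* $q_d=q_\rho\equiv\mathbf 1$ satisfies Assumption 3 for every $J$.

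### C. Control Objective

The objective is to minimize, without using $J$, the *capture time*
$$T_c=\inf\{T\ge0:\ \|s(t)\|<\Delta_e\ \text{for all }t\ge T\}.$$
Section V-D relates $T_c$ to settling time and overshoot.

## IV. Inertia-Free PAP Control Scheme

### A. Main Structure and Logic

Far from the tube, the scheme brakes against the estimated angular momentum and then damps the remaining rate. It next follows a path that merges with the tube center. Near the tube, it tracks the center directly. Only the braking phase can be arbitrarily long, so that is the phase in which the torque must be aimed accurately.

### B. Momentum Direction Observer

In torque-free motion, $\Omega$ moves in a fixed plane normal to $L$ and winds around the axis of $L$ [14]. The point of this plane nearest the origin therefore lies in the convex hull of the curve. This suggests the following observer.

Set
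$$\mu_*=\bar u\sqrt{500\kappa^3\bar\lambda/a},\qquad w_*=2\mu_*/\underline\lambda,\qquad N=\lceil\pi\kappa^2\rceil. \tag{4}$$
While $\|\omega\|>w_*$, divide time into windows $[t_k,t_{k+1}]$ by $t_0=0$ and
$$\delta_k=\frac{2}{\kappa\|\omega(t_k)\|},\qquad \ell_k=N\delta_k,\qquad t_{k+1}=t_k+\ell_k.$$
The window lengths satisfy
$$2\pi\kappa\le\ell_k\|\omega(t_k)\|\le9\kappa. \tag{5}$$
Let $p_k$ be the point of minimum norm in
$$\operatorname{conv}\{\Omega(t_k+j\delta_k):\ j=0,\dots,N\}.$$
It can be computed in finitely many steps [17]. The braking law is
$$u=0\ \text{ on }[0,t_1),\qquad u=-\bar u\,R^{\mathsf T}\frac{p_k}{\|p_k\|}\ \text{ on }[t_{k+1},t_{k+2}). \tag{6}$$

**Lemma 2.** Under Assumptions 1 and 2, suppose that $\|\omega(t_k)\|>w_*$. Then $p_k\neq0$, and for $t\in[t_{k+1},t_{k+2}]$,
$$\frac{p_k}{\|p_k\|}\cdot\frac{L(t)}{\|L(t)\|}\ \ge\ 1-\frac{a}{\bar u}\,\frac{\mu_*^2}{\|L(t)\|^2}. \tag{7}$$

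The proof is in the Appendix. It needs no excitation condition, so it covers steady spins and motions near the separatrix.

### C. Tube Controller

In this subsection $\gamma$ and $W$ may be any positive numbers. Call a path *$(\gamma,W)$-feasible* if $\|m_p\|\le a-\gamma$ and $\|\omega_p\|\le W$. Define
$$b=\frac{\gamma}{81\bar\lambda},\qquad \bar\tau=\min\Big\{\frac1W,\frac1{3\sqrt b}\Big\},\qquad \underline\tau=\min\Big\{\bar\tau,\sqrt{\Delta_e/b}\Big\}.$$
For such a path, put $e=q_p^{-1}\otimes q$, $r=\|q-q_p\|$ and $\tilde\omega=\omega-\omega_p$. Given a starting time $t_s$ and a scale $\tau_0\in[\underline\tau,\bar\tau]$, the control law is
$$\tau=\max\{\tau_0-(t-t_s),\underline\tau\},\qquad z=\tilde\omega+\frac{8e_v}{\tau},\qquad u=-\frac{\bar u\,z}{\max\{\|z\|,\ b\tau/(2\sqrt\kappa)\}}. \tag{8}$$
It is started only when the following entry test holds:
$$r(t_s)<b\tau_0^2,\qquad \sqrt\kappa\,\|z(t_s)\|<b\tau_0. \tag{9}$$
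A sufficient condition for (9) is
$$\tau_0\ge\tau_{\rm in}:=5\sqrt\kappa\Big(\|\tilde\omega(t_s)\|/b+\sqrt{r(t_s)/b}\Big). \tag{10}$$
Indeed, (10) gives $r\le b\tau_0^2/(25\kappa)$ and $\sqrt\kappa\|z\|\le(\frac15+\frac8{25})b\tau_0$ at $t_s$.

**Lemma 3.** Let Assumptions 1 and 2 hold, let $q_p$ be $(\gamma,W)$-feasible, and suppose that (9) holds. Then (8) keeps $r<b\tau^2$ and $\|\tilde\omega\|\le9b\tau$ for all $t\ge t_s$. In particular, $r<\Delta_e$ for $t\ge t_s+\tau_0-\underline\tau$.

*Proof.* By (9), the barrier functions
$$H=b^2\tau^4-r^2,\qquad h=\underline\lambda b^2\tau^2-z^{\mathsf T}Jz$$
are positive at $t_s$. Suppose that one of them first vanishes at $t'$. On $[t_s,t']$,
$$\|e_v\|\le r\le b\tau^2\le\tfrac19,\qquad \|z\|\le b\tau,\qquad \|\tilde\omega\|\le9b\tau,\qquad W\tau\le1.$$

The error kinematics are $\dot e=\frac12e\otimes\tilde\omega+e_v\times\omega_p$. Since $r^2=2-2e_0$, we have $\frac d{dt}r^2=e_v\cdot\tilde\omega$ and $\|e_v\|^2=r^2(1-r^2/4)\ge\frac34r^2$. Using $|\dot\tau|\le1$,
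$$\dot H\ge-4b^2\tau^3-e_v\cdot z+\frac{8\|e_v\|^2}{\tau}\ge-5b^2\tau^3+\frac{6r^2}{\tau}=b^2\tau^3-\frac6\tau H.$$
Hence $H(t')>0$, and so $h(t')=0$.

Next, (1) gives
$$J\dot z=u+d-m_p-(\omega\times J\omega-\omega_p\times J\omega_p)+8J\tfrac d{dt}(e_v/\tau).$$
The term in parentheses has norm at most $\bar\lambda\|\tilde\omega\|(2W+\|\tilde\omega\|)\le27\bar\lambda b$. Also
$$\Big\|\tfrac d{dt}(e_v/\tau)\Big\|\le\frac{\|\tilde\omega\|/2+W\|e_v\|}{\tau}+\frac{\|e_v\|}{\tau^2}\le\frac{13}2b.$$
It follows that
$$\|J\dot z-u\|\le\bar d+(a-\gamma)+79\bar\lambda b=\bar u-2\bar\lambda b.$$

From $h(t')=0$ we get $\|z(t')\|\ge b\tau(t')/\sqrt\kappa$. On a short interval ending at $t'$, therefore, $\|z\|\ge b\tau/(2\sqrt\kappa)$ and $u=-\bar uz/\|z\|$. On that interval,
$$\dot h\ge-2\underline\lambda b^2\tau+4\bar\lambda b\|z\|\ge0.$$
This contradicts $h>0$ before $t'$ and $h(t')=0$. ∎

### D. Merging Path

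With $\gamma$ from Assumption 3, fix
$$T_m=\frac{30\bar\lambda\bar w\bar u}{\gamma^2}+12\sqrt{\frac{\bar\lambda}{\gamma}},\qquad W=2\bar w+\frac{10}{T_m},\qquad \eta=\frac{\gamma}{5\bar u}\le\frac1{15}. \tag{11}$$
At a given time $t_b$, write $q(t_b)\otimes q_r(t_b)^{-1}=\exp(\vartheta_0v/2)$, where $\|v\|=1$ and $\vartheta_0\in[0,2\pi]$. For $\xi=(t-t_b)/T_m\in[0,1]$, let
$$F(\xi)=\frac{\eta\xi}{\eta+\xi},\qquad \phi=t-T_mF(\xi)(1-\xi)^2,\qquad \vartheta=\vartheta_0(1-3\xi^2+2\xi^3),$$
and define
$$q_p(t)=\exp(\vartheta v/2)\otimes q_r(\phi). \tag{12}$$
For $t\ge t_b+T_m$, set $q_p=q_r$. Since $t_b\le\phi\le t$, no future value of the reference is needed.

**Lemma 4.** Under Assumptions 1–3, (12) is a $(\gamma,W)$-feasible path with $q_p(t_b)=q(t_b)$ and $\omega_p(t_b)=0$.

*Proof.* At $\xi=0$ we have $\phi=t_b$ and $\dot\phi=\dot\vartheta=0$. At $\xi=1$ we have $\phi=t$, $\dot\phi=1$ and $\vartheta=\dot\vartheta=0$. This gives the initial values and the $C^1$ junction.

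From $0\le F\le\eta$, $0<F'\le1$ and $|F''|\le2/\eta$, and from the formula for $\vartheta$,
$$0\le\dot\phi\le1+2\eta,\qquad |\ddot\phi|\le\frac3{\eta T_m},\qquad |\dot\vartheta|\le\frac{3\pi}{T_m},\qquad |\ddot\vartheta|\le\frac{12\pi}{T_m^2}.$$
Evaluate all reference quantities at $\phi$, and let $\beta=q_r^{-1}\otimes v\otimes q_r$. Then $\omega_p=\dot\phi\,\omega_r+\dot\vartheta\beta$ and $\dot\beta=-\dot\phi\,\omega_r\times\beta$. Thus $\|\omega_p\|\le W$, and
$$\|m_p-\dot\phi^2m_r\|\le\bar\lambda\big(|\ddot\phi|\bar w+3\dot\phi|\dot\vartheta|\bar w+|\ddot\vartheta|+\dot\vartheta^2\big)\le\frac{6\bar\lambda\bar w}{\eta T_m}+\frac{144\bar\lambda}{T_m^2}.$$
By (11), the last expression equals $\gamma(X+Y^2)$ for some $X,Y\ge0$ with $X+Y=1$, so it is at most $\gamma$. Finally, $\dot\phi^2\|m_r\|\le(1+5\eta)(a-3\gamma)\le a-2\gamma$. ∎

### E. Complete Controller

Use the constants (11). At $t_s=0$, evaluate (9) and (10) with $q_p=q_r$.

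- **Case 1.** If (9) holds with $\tau_0=\underline\tau$, apply (8) with this scale.
- **Case 2.** Otherwise $\tau_{\rm in}>\underline\tau$. If $\tau_{\rm in}\le\bar\tau$, apply (8) with $\tau_0=\tau_{\rm in}$.
- **Case 3.** In all other situations, run three phases.
  - *Braking:* apply (6) until the first time $t_a\ge0$ with $\|\omega\|\le w_*$.
  - *Damping:* apply $u=-\bar u\omega/\|\omega\|$ until the first time $t_b\ge t_a$ with $\|\omega\|\le b\bar\tau/(5\sqrt\kappa)$.
  - *Merging:* apply (8) along (12), with $t_s=t_b$ and $\tau_0=\bar\tau$.

## V. Stability Analysis

We first show that the closed loop is well defined and bounded. We then bound the capture time from above and from below.

### A. Boundedness of the Closed-Loop System

**Theorem 1.** Under Assumptions 1–3, the controller of Section IV-E yields a unique bounded solution on $[0,\infty)$ from every initial state. The torque satisfies $\|u\|\le\bar u$ and has finitely many discontinuities. In Case 3,
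$$t_a\le\frac{\|J\omega(0)\|}{\bar u-\|d\|_\infty},\qquad t_b-t_a\le\frac{2\kappa\mu_*}{a}. \tag{13}$$

*Proof.* Each control law has norm at most $\bar u$ and is locally Lipschitz in the state where it is used. Since $\|\dot L\|\le2\bar u$, the window lengths have a positive lower bound on every bounded time interval. Hence the solution exists uniquely for all time.

Consider Case 3 with $t_a>0$. Write $\mu=\|L\|=\|J\omega\|$, $d_0=\|d\|_\infty$ and $a_0=\bar u-d_0\ge a$. On $[0,t_a)$ we have $\mu>2\mu_*$. By (4) and (5),
$$\bar u\,t_1\le\frac{9\kappa\bar u}{w_*}=\frac{9\bar\lambda\bar u}{2\mu_*}\le\mu_*. \tag{14}$$
If $t_a\le t_1$, this already gives $a_0t_a\le\mu(0)$.

Otherwise, (2), (6) and Lemma 2 give, on $[t_1,t_a)$,
$$\dot\mu\le-\bar u+d_0+a\mu_*^2/\mu^2\le-a_0(1-y),\qquad y=\mu_*^2/\mu^2<\tfrac14.$$
The function $\Phi=\mu-2\mu_*^2/\mu$ satisfies $\mu_*\le\Phi\le\mu$ and
$$\dot\Phi\le-a_0(1+2y)(1-y)\le-a_0.$$
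Since $u=0$ in the first window, $\mu(t_1)\le\mu(0)+d_0t_1$. Integration gives
$$a_0(t_a-t_1)\le\mu(0)+d_0t_1-\mu_*.$$
Together with (14), this yields $a_0t_a\le\mu(0)$.

During damping, $E=\omega^{\mathsf T}J\omega$ satisfies $\dot E\le-2a\|\omega\|\le-2a\sqrt{E/\bar\lambda}$. Since $E(t_a)\le\bar\lambda w_*^2$, we get $t_b-t_a\le\bar\lambda w_*/a=2\kappa\mu_*/a$.

At $t_b$, Lemma 4 gives $r=0$ and $\tilde\omega=\omega$, so (10) holds with $\tau_0=\bar\tau$. Thus, in all three cases, the continuous law (8) starts after finitely many switches, with (9) satisfied. Lemma 3 then bounds $\omega$ for all later times. ∎

### B. Attractivity Analysis of the Tube Region

**Theorem 2.** Under Assumptions 1–3, the controller of Section IV-E has the following properties for every $\Delta_e>0$.

1. In Case 1, $\|s(t)\|<\Delta_e$ for all $t\ge0$.
2. In Case 2,
$$T_c\le5\sqrt\kappa\Big(\|\omega(0)-\omega_r(0)\|/b+\sqrt{\|q(0)-q_r(0)\|/b}\Big).$$
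3. For every initial state in $\mathbb S^3\times\mathbb R^3$,
$$T_c\le\frac{\|J\omega(0)\|}{\bar u-\|d\|_\infty}+T_0,\qquad T_0=\frac{2\kappa\mu_*}{a}+T_m. \tag{15}$$

The constant $T_0$ depends only on $\underline\lambda,\bar\lambda,\bar u,\bar d,\bar w$ and $\gamma$.

*Proof.* The path $q_r$ is $(\gamma,W)$-feasible, so statements 1 and 2 follow from Lemma 3 and (3). In both cases $T_c\le\bar\tau\le1/W\le T_m$, which implies (15).

In Case 3, Lemmas 3 and 4 give $\|q-q_p\|<\Delta_e$ for $t\ge t_b+\bar\tau$. Since $q_p=q_r$ from $t_b+T_m$ onward, (3) gives $T_c\le t_b+T_m$. Now apply (13). ∎

### C. Optimality of the Capture Time

The tube constrains only the attitude. The next lemma shows that staying in a narrow tube also bounds the momentum. Put
$$\Delta_*=\frac1{3200\kappa^2},\qquad \mu_c=\max\{\bar u/\bar w,\ 16\bar\lambda\bar w\}.$$

**Lemma 5.** Let Assumptions 1–3 hold and $\Delta_e\le\Delta_*$. Every solution of (1) with $T_c<\infty$ satisfies $\|L(T_c)\|\le\mu_c$.

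*Proof.* Let $\theta=1/(16\kappa\bar w)$ and work on $[T_c,T_c+\theta]$. On this interval $q_d$ and $q_\rho$ each move by at most $\alpha=1/(32\kappa)$.

Put $\zeta=1/(40\kappa)$. From $\|s\|\le\Delta_e$ we get $|q_{e0}^2-\rho_0^2|\le2\Delta_e\le\zeta^2$, and hence $\big||q_{e0}|-|\rho_0|\big|\le\zeta$. The oscillation of a continuous real function on an interval is at most twice that of its absolute value. So $q_{e0}$ varies by at most $4\zeta+2\alpha$. The vector $q_{ev}$ varies by at most $\zeta+\alpha$. Therefore $g(t)=q(t)\otimes q(T_c)^{-1}$ satisfies
$$\|g-\mathbf 1\|\le5\zeta+4\alpha=\frac1{4\kappa}. \tag{16}$$

Suppose that $L(T_c)=\mu n$ with $\|n\|=1$ and $\mu>\mu_c$. Then $\|L-\mu n\|\le2\bar u\theta\le\mu/(8\kappa)$. From $\Omega=AL$,
$$n\cdot\Omega\ge\frac{7\mu}{8\bar\lambda},\qquad \|\Omega\|\le\frac{9\mu}{8\underline\lambda}.$$
Since $\dot g=\frac12\Omega\otimes g$, it follows that
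$$n\cdot\dot g_v\ge\frac12\Big(n\cdot\Omega-\frac{\|\Omega\|}{4\kappa}\Big)\ge\frac{\mu}{4\bar\lambda}.$$
Thus $n\cdot g_v(T_c+\theta)\ge\mu\theta/(4\bar\lambda)>1/(4\kappa)$, contradicting (16). ∎

In what follows, a *controller* is any deterministic causal rule with $\|u\|\le\bar u$ whose closed loop is well posed. The disturbance may react causally to the state and the torque. For $d_0\in[0,\bar d]$, define
$$T^*=\inf_{\text{controllers}}\ \sup_{\|d\|_\infty\le d_0}T_c.$$
The controllers in this infimum may use $J$, $d_0$, the initial state and the entire reference.

**Theorem 3.**

1. Let Assumptions 1–3 hold and $\Delta_e\le\Delta_*$. For every initial state and every $d_0\in[0,\bar d]$,
$$T^*\ge\frac{\|J\omega(0)\|-\mu_c}{\bar u-d_0}. \tag{17}$$
Consequently, whenever $\|d\|_\infty\le d_0$, the controller of Section IV-E satisfies
$$T_c\le T^*+T_0+\mu_c/a.$$

2. Let the target be fixed, $\kappa>1$ and $d_0=\bar d>0$. There are two inertias satisfying Assumption 1, an initial state and a constant $c>0$ with the following property. For all sufficiently small $\Delta_e$, any one controller has worst-case capture time at least $T^*+c$ for one of these inertias.

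*Proof.* 1) Write $L(0)=\|L(0)\|n$ with $\|n\|=1$, and take $d=d_0R^{\mathsf T}n$. For every control input,
$$n\cdot L(t)\ge\|L(0)\|-(\bar u-d_0)t.$$
Lemma 5 gives (17), and (15) gives the consequence.

2) Choose the time unit so that $a=\bar\lambda$. Let
$$k=\min\{\kappa,(\bar u+\bar d)/a\}>1,\qquad J_1=(\bar\lambda/k)I,\qquad J_2=\bar\lambda I.$$
Start at rest, one radian from the target. Apply Lemma 3 to the eigenaxis path that accelerates and then decelerates with torque $a-\gamma$, and let $\gamma\to0$. This gives $T^*\le2/\sqrt k$ for $J_1$ and $T^*\le2$ for $J_2$.

If the statement fails, there are widths tending to zero, and corresponding controllers, whose excess over $T^*$ tends to zero for both inertias. Consider two runs of each controller.

- Run A uses $J_1$ and $d=-(\bar d/\bar u)u$. Then $\dot\omega=ku/\bar u$.
- Run B uses $J_2$. Until $t=1/\sqrt k$, take $d=(ka/\bar u-1)u$, which is admissible by the choice of $k$ and also gives $\dot\omega=ku/\bar u$. Afterwards take $d=-(\bar d/\bar u)u$, so that $\|\dot\omega\|\le1$.

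The two runs coincide until $1/\sqrt k$. By the Arzelà–Ascoli theorem, both converge uniformly on $[0,3]$ along a subsequence. The limit of A rests at the target from time $2/\sqrt k$, and the limit of B does so from time $2$.

In the limit of A, $\|\omega(t)\|\le k\min\{t,2/\sqrt k-t\}$ on $[0,2/\sqrt k]$. The right side has integral $1$, and the body must turn through at least one radian. So equality holds, and $\|\omega(1/\sqrt k)\|=\sqrt k$. The limit of B therefore cannot be at rest before $1/\sqrt k+\sqrt k>2$, a contradiction. ∎

### D. Discussion of Parameter Selection

*Settling time and overshoot.* Because (15) does not involve $\Delta_e$, the tube can be narrowed without changing the bound. Let a settling band $\Delta_s$, an assigned time $T_{sd}$, a tolerance $\Delta_T$ and an overshoot limit $O_m>0$ be given. Suppose that $\rho_i$ does not change sign, that $|\rho_i|$ is nonincreasing, and that
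$$|\rho_i(T_{sd})|<\Delta_s<|\rho_i(T_{sd}-\Delta_T)|.$$
Choose $\Delta_e$ smaller than $O_m$ and than both gaps in this inequality. If the bound (15) is at most $T_{sd}-\Delta_T$, then $q_{evi}$ settles in the band at a time in $[T_{sd}-\Delta_T,T_{sd}]$. After capture, its overshoot is less than $O_m$.

*Unlimited torque.* The setting of [1] allows $\bar u$ to be chosen freely. If the reference has bounded rate and acceleration, Assumption 3 holds with $\gamma=\bar u/4$ for large $\bar u$. Then $T_0=O(\bar u^{-1/2})$. Any positive deadline can therefore be met by choosing $\bar u$ from $\|\omega(0)\|$ and the known bounds.

*Scope.* Unlike [1], we assume a known bound on $d$ itself and on the reference. Our barrier functions also differ, so Cases 1–3 do not partition the initial states in the same way as the three cases of [1]. The constants are conservative, and the gain from the observer concerns fast tumbles. After an impulse that violates Assumption 2, the scheme must be restarted, and Theorem 2 applies from that instant.

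## VI. Comparison and Analysis

Our comparison is analytical, and no simulation is reported. Say that a controller has a *directional limit* if, for some unit vector $\sigma$, its torque tends to a vector $u_\infty$ as $\|\omega\|\to\infty$ and $\omega/\|\omega\|\to\sigma$. The limit must be uniform in time, attitude and internal states. Radially saturated laws $-\operatorname{sat}(K\omega+\text{bounded terms})$ with a constant matrix $K\ne0$ have this property. So does momentum braking with a fixed nominal inertia.

**Proposition 1.** Let the target be fixed, $\kappa>1$ and $\Delta_e\le\Delta_*$.

1. For any controller with a directional limit, there are an inertia satisfying Assumption 1 and a constant $c>1$ such that $T_c\ge c\|J\omega(0)\|/\bar u$ for $d=0$, $\omega(0)=S\sigma$ and all large $S$.
2. Suppose that $u=-\bar u\omega/\|\omega\|$ above some fixed rate. Let $c<\sqrt\kappa$, and let $\bar d/\bar u$ be sufficiently close to $1$. Then there are an admissible inertia and a ray of initial rates along which the worst-case capture time is eventually at least $c\|J\omega(0)\|/a$.

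*Proof.* Take an axisymmetric body with axial moment $\underline\lambda$ and transverse moment $\bar\lambda$. Let $(w_\perp,\varphi,w_3)$ be cylindrical coordinates of $\omega$ about its axis. Free motion keeps $w_\perp$ and $w_3$ constant and has $\dot\varphi=-(1-1/\kappa)w_3$.

1) Place the axis at $45^\circ$ to $\sigma$. Rotating it about $\sigma$ changes the direction of $J\sigma$, so we can arrange that $u_\infty\cdot J\sigma/\|J\sigma\|>-\bar u$. There are then $c_1>0$ and a neighborhood $\mathcal N$ of $\sigma$ such that, for large $S$,
$$\tfrac d{dt}\|L\|\ge-\bar u+c_1\qquad\text{whenever }\omega/S\in\mathcal N.$$
The torque contributes at most $\bar u/\underline\lambda$ to $|\dot w_\perp|$ and $|\dot w_3|$, and at most $\bar u/(\underline\lambda w_\perp)$ to $|\dot\varphi|$. Fix a small $c_2>0$. On $[0,c_2S]$, the pair $(w_\perp,w_3)/S$ stays close to its initial value. Moreover, $\dot\varphi$ keeps one sign, with $|\dot\varphi|/S$ between two positive constants. Hence $\omega/S$ spends a total time of at least $c_3S$ in $\mathcal N$, for some $c_3>0$.

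If $T_c$ is finite and $S$ is large, Lemma 5 gives first $T_c>c_2S$ and then
$$\mu_c\ge\|L(0)\|-\bar uT_c+c_1c_3S.$$
This proves the claim.

2) In the plane with coordinates $(\bar\lambda w_\perp,\underline\lambda w_3)$, the velocity of the momentum is the meridional part of $u+d$. The energy levels are ellipses with unit normal $\hat\omega=\omega/\|\omega\|$. Let $\hat t$ be their unit tangent directed toward $w_3=0$, and let $\cos\psi=\bar d/\bar u$. The disturbance $d=\bar d(\cos\psi\,\hat\omega+\sin\psi\,\hat t)$ gives
$$u+d=\bar u\sin\psi\,(\cos\psi\,\hat t-\sin\psi\,\hat\omega).$$
The momentum thus crosses the ellipses at the angle $\psi$.

Start near the symmetry axis and continue until $w_3=0$. As $\psi\to0$, the curve tends to an arc of the initial ellipse, whose axes have ratio $\sqrt\kappa$. The momentum at the end can therefore be made arbitrarily close in norm to $\sqrt\kappa\|L(0)\|$. From then on take $d=\bar d\hat\omega$, so that $\|L\|$ decreases at the rate $a$. The curve scales with the initial rate, and Lemma 5 completes the proof. ∎

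By (15), the corresponding coefficient for the proposed controller is $1$, for every admissible inertia and disturbance level.

## VII. Conclusions

Under Assumptions 1–3, the PAP tube can be captured from every state with norm-bounded torque and without knowing the inertia. For narrow tubes, the worst-case capture time exceeds the known-inertia optimum by at most a constant that is independent of the initial state and the tube width. Such a constant is unavoidable in general. Its best value, the effect of measurement noise, and optimality under per-axis torque limits are not settled here.

## VIII. Appendix: Accuracy Proof of the Observer Design

*Proof of Lemma 2.* Write $L(t_k)=\mu n$ with $\|n\|=1$, and set
$$w=\|\omega(t_k)\|,\qquad c=n\cdot\Omega(t_k),\qquad \nu=\mu/\underline\lambda,\qquad \varepsilon=2\bar u\ell_k/\mu.$$
Then $w\le\nu\le\kappa w$. Since $c=\mu\,n^{\mathsf T}An\ge\mu/\bar\lambda$, also $\nu\le\kappa c$. From (4), (5) and $\mu>2\mu_*$,
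$$\varepsilon\le\frac{18\kappa\bar\lambda\bar u}{\mu^2}\le\frac1{100\kappa^2}. \tag{18}$$
On $[t_k,t_{k+1}]$ we have $\|L-\mu n\|\le\varepsilon\mu$, and so $\|\Omega\|\le(1+\varepsilon)\nu\le\frac43\kappa c$.

*Step 1: the samples lie in a thin slab.* We have
$$\mu(n\cdot\Omega-c)=\big[L\cdot\Omega-L(t_k)\cdot\Omega(t_k)\big]-(L-\mu n)\cdot\Omega.$$
By (2), the right side is at most $3\varepsilon\mu\max\|\Omega\|$ in absolute value. Hence, throughout the window,
$$|n\cdot\Omega-c|\le4\kappa\varepsilon c. \tag{19}$$

*Step 2: their convex hull passes close to the axis.* Let $P=I-nn^{\mathsf T}$ and $x=P\Omega$. By (2),
$$\dot x=\mu PA(n\times x)+f,\qquad f=PA\big((L-\mu n)\times\Omega+\dot L\big).$$
Here $\|\dot L\|\le\varepsilon\mu/\ell_k$, and (5) gives $1/\ell_k\le w/(2\pi\kappa)\le c/6$. With $r_0=3\kappa^2\varepsilon c$, it follows that
$$\|f\|\le\varepsilon\nu c\Big(\frac43\kappa+\frac16\Big)\le\frac{\nu r_0}{2\kappa}.$$
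Note also that $2/\kappa\le\nu\delta_k\le2$. There are two possibilities.

Suppose first that $\|x\|\ge r_0$ throughout the window. The polar angle $\chi$ of $x$ about $n$ then satisfies
$$\dot\chi=\frac{\mu(n\times x)^{\mathsf T}A(n\times x)+(n\times x)\cdot f}{\|x\|^2}\in\Big[\frac{\nu}{2\kappa},\frac{3\nu}2\Big].$$
Between consecutive samples, $\chi$ increases by an amount in $[\kappa^{-2},3]$. The total increase is at least $N/\kappa^2\ge\pi$. By Lemma 1, some convex combination $y$ of the samples has $Py=0$.

Suppose instead that $\|x\|<r_0$ at some time in the window. The nearest sampling instant is at most $\delta_k/2\le1/\nu$ away. Since $\|\dot x\|\le\nu(\|x\|+r_0/2)$, Gronwall's inequality shows that the sample $y$ taken at that instant has
$$\|Py\|\le\big(\tfrac32\exp(1)-\tfrac12\big)r_0<4r_0.$$

In both cases, (19) gives a point $y$ of the hull with
$$\|y\|\le c(1+4\kappa\varepsilon)+4r_0\le c(1+16\kappa^2\varepsilon).$$

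*Step 3: the minimum-norm point is nearly axial.* By (19), $n\cdot p_k\ge c(1-4\kappa\varepsilon)>0$, so $p_k\ne0$. Since $\|p_k\|\le\|y\|$,
$$n\cdot\frac{p_k}{\|p_k\|}\ge\frac{1-4\kappa\varepsilon}{1+16\kappa^2\varepsilon}\ge1-20\kappa^2\varepsilon. \tag{20}$$

*Step 4: the estimate remains accurate in the next window.* We have $\|\omega(t_{k+1})\|\ge(1-\varepsilon)\mu/\bar\lambda\ge2w/(3\kappa)$, so $\ell_{k+1}\le\frac32\kappa\ell_k$. On $[t_k,t_{k+2}]$, therefore, $\|L-\mu n\|\le\frac52\kappa\varepsilon\mu$. This implies
$$\Big\|\frac{L}{\|L\|}-n\Big\|\le5\kappa\varepsilon,\qquad \|L\|\le1.025\,\mu.$$
Combining these bounds with (18) and (20) gives
$$1-\frac{p_k}{\|p_k\|}\cdot\frac{L}{\|L\|}\le25\kappa^2\varepsilon\le\frac{450\kappa^3\bar\lambda\bar u}{\mu^2}\le\frac{500\kappa^3\bar\lambda\bar u}{\|L\|^2}.$$
By (4), this is (7). ∎
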